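# A Short Proof of the Equivalence of the One-Cut Model and the Pattern Model for One-Dimensional Cutting Stock Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martinovic, Scheithauer and Valério de Carvalho state that their reduced one-cut model for the one-dimensional cutting stock problem is equivalent to the pattern model of Gilmore and Gomory, for integer and for continuous variables. We give a short proof of this theorem under their standing assumption that the longest and the shortest item fit together into one roll. The value of a one-cut variable is read as a width. All cuts are then carried out once, from long to short, on a single rectangular sheet, and the horizontal lines of this sheet are the required patterns. The same argument covers both kinds of variables and needs no decomposition into paths or trees, no duality and no polyhedral theory.

**Key words:** Cutting and Packing, Cutting Stock Problem, One-Cut Model, Continuous Relaxation

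## 1 Introduction and Preliminaries

An instance $E=(m,l,L,b)$ of the one-dimensional cutting stock problem asks how many rolls of length $L$ are needed to obtain $b_i$ items of length $l_i$ for every $i\in I:=\{1,\dots,m\}$. As in [8], we assume throughout:

(i) The data are positive integers, and $l_1>l_2>\dots>l_m$.

(ii) The inequality $l_1+l_m\le L$ is satisfied.

A *pattern* is a vector $a\in\mathbb Z_+^m$ with $l^\top a\le L$. It is *maximal* if $l^\top a>L-l_m$. Let $a^j=(a_{1j},\dots,a_{mj})^\top$, $j\in J^*$, be the maximal patterns. We fix $\mathbb K\in\{\mathbb Z_+,\mathbb R_+\}$, so that each model and its continuous relaxation are treated together. The formulation of Gilmore and Gomory [4] is the

**Standard Model**

$$
z^S(x)=\sum_{j\in J^*}x_j\to\min\qquad\text{s.t.}\qquad \sum_{j\in J^*}a_{ij}x_j\ge b_i\quad(i\in I),\qquad x\in\mathbb K^{J^*}.
$$

Two classical alternatives have pseudo-polynomial size. The arcflow model [12] is linked to the standard model by flow decomposition and is not discussed here. The one-cut model of Rao [11] and Dyckhoff [3] has one variable for each way of dividing one length into two. Martinovic, Scheithauer and Valério de Carvalho [8, 9] reduced this model, and their main theorem is its equivalence with the standard model for both choices of $\mathbb K$ (Theorems 8 and 10 and Corollaries 9 and 11 of [8]). Delorme and Iori [1] also proved the equivalence for the one-cut model; see the survey [2].

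The difficulty is to pass from a fractional one-cut solution to patterns. An integer solution can simply be executed on real rolls, which is the intended meaning of the model. Our observation is that a fractional solution can be executed in the same way once the rolls have a width.

The tools for this are borrowed. Reading patterns off the horizontal lines of a sliced packing is familiar from fractional strip packing, see Kenyon and Rémila [6]. Splitting one object to meet a quota exactly is the device of McNaughton [10]. Representing fractional values by subsets of an interval underlies the convex hull proofs of Zuckerberg [13]. We use no theorem from these or any other papers.

Section 2 defines the one-cut model, Section 3 contains the complete proof, and Section 4 compares it with earlier arguments.

## 2 The One-Cut Model

We use the reduced model of [8, Section 3], described in terms of cutting rather than adding. It involves three sets of lengths:

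- $\mathcal D:=\{l_1,\dots,l_m\}$, the item lengths;
- $\mathcal R$, the lengths $l^\top a\le L-l_m$ of patterns $a$ with at least two items;
- $\mathcal L$, the lengths $l^\top a^j$ of the maximal patterns.

By (ii), $\mathcal L$ is disjoint from $\mathcal D\cup\mathcal R$. For $r\in\mathcal D\cup\mathcal R$, define recursively (with $\min\emptyset:=\infty$)

$$
\rho(r):=\begin{cases} i, & \text{if } r=l_i\in\mathcal D,\\ \min\{i\in I\mid r-l_i\in\mathcal D\cup\mathcal R,\ i\ge\rho(r-l_i)\}, & \text{otherwise.}\end{cases}\tag{1}
$$

A *cut* $(p,q)$ divides the length $p$ into the lengths $q$ and $p-q$. The admissible cuts are

$$
\mathcal M':=\{(p,q)\mid q=l_i\in\mathcal D,\ p\in\mathcal L\cup\mathcal R,\ p-q\in\mathcal D\cup\mathcal R,\ p\ge 2q,\ i\ge\rho(p-q)\}.
$$

Given values $y_{pq}$ for these cuts, the amounts of length $r$ that are generated and consumed are

$$
G_r(y):=\sum_{(p,q)\in\mathcal M':\,q=r}y_{pq}+\sum_{(p,q)\in\mathcal M':\,p-q=r}y_{pq},\qquad C_r(y):=\sum_{(p,q)\in\mathcal M':\,p=r}y_{pq}.
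$$

Put $N_r:=b_i$ if $r=l_i$, and $N_r:=0$ if $r\notin\mathcal D$. This gives the

**(Reduced) One-Cut Model**

$$
z^{OC}(y)=\sum_{p\in\mathcal L}C_p(y)\to\min\qquad\text{s.t.}\qquad G_r(y)\ge C_r(y)+N_r\quad(r\in\mathcal D\cup\mathcal R),\qquad y\in\mathbb K^{\mathcal M'}.\tag{2}
$$

## 3 The Equivalence of the Two Models

**Theorem 1.** *Assume (i) and (ii), and let $\mathbb K\in\{\mathbb Z_+,\mathbb R_+\}$. For every feasible solution $y$ of the reduced one-cut model, the standard model has a feasible solution $x$ with $z^S(x)=z^{OC}(y)$.*

*Proof.* Let $z:=z^{OC}(y)$. A *piece* of length $r$ and width $w$ is a rectangle $[u,u+r)\times[v,v+w)$ in the sheet $[0,L)\times[0,z)$. We start with one piece of length $p$ and width $C_p(y)$ for each $p\in\mathcal L$, stacked one above the other. Then we go through the cuts $(p,q)\in\mathcal M'$ in order of non-increasing $p$ and do the following:

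> Select pieces of length $p$ whose widths add up to $y_{pq}$, slitting the last one horizontally if only part of it is needed. Cut each selected piece vertically into the lengths $q$ and $p-q$.

There is always enough material. For $p\in\mathcal L$ it was provided at the start. A length $r\in\mathcal D\cup\mathcal R$ is generated only by cuts with $p>r$, and these precede all cuts that consume it. Hence the pieces of length $r$ reach total width $G_r(y)$ before any of them is selected. By (2), this covers the consumption $C_r(y)$ and leaves total width at least $N_r$ at the end.

For $t\in[0,z)$, let $a_i(t)$ be the number of final pieces of length $l_i$ that meet the horizontal line at height $t$. The pieces are disjoint, so $a(t)$ is a pattern. Add items of length $l_m$ to it as long as they fit, and call the resulting maximal pattern $\bar a(t)$. This is a step function of $t$. Let $x_j$ be the total length of the intervals on which $\bar a(t)=a^j$. Then $\sum_j x_j=z$. Each piece is counted on an interval as long as its width, so

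$$
\sum_{j\in J^*}a_{ij}x_j=\int_0^z\bar a_i(t)\,dt\ \ge\ \int_0^z a_i(t)\,dt\ \ge\ N_{l_i}=b_i\qquad(i\in I).
$$

If $y$ is integral, then the initial pieces and all slits have their horizontal edges at integer heights. Thus $\bar a(t)$ changes only at integers, and $x$ is integral. $\square$

For the converse we use the natural map, as in [8, Theorem 10]: the items of a pattern are cut off one by one, shortest first. We must check that these cuts belong to $\mathcal M'$.

**Theorem 2.** *Assume (i) and (ii), and let $\mathbb K\in\{\mathbb Z_+,\mathbb R_+\}$. For every feasible solution $x$ of the standard model, the reduced one-cut model has a feasible solution $y$ with $z^{OC}(y)=z^S(x)$.*

*Proof.* Fix $j\in J^*$. List the items of $a^j$ as $l_{i_1}\ge\dots\ge l_{i_n}$, and put $s_k:=l_{i_1}+\dots+l_{i_k}$. Then $n\ge2$ by (ii), and we have $s_1\in\mathcal D$, $s_2,\dots,s_{n-1}\in\mathcal R$ and $s_n\in\mathcal L$.

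We show by induction that $\rho(s_k)\le i_k$ for $k<n$. If $s_k=l_h\in\mathcal D$, which includes the case $k=1$, then $l_h\ge l_{i_k}$ gives $\rho(s_k)=h\le i_k$. Otherwise $\rho(s_{k-1})\le i_{k-1}\le i_k$, so $i_k$ is a candidate for the minimum in (1).

For $k=2,\dots,n$ we therefore have $i_k\ge\rho(s_{k-1})$, and also $s_k\ge 2l_{i_k}$. Hence $(s_k,l_{i_k})\in\mathcal M'$. Let $y^j$ be the incidence vector of these $n-1$ cuts. They consume $s_2,\dots,s_n$ and generate $s_1,\dots,s_{n-1}$ and $l_{i_2},\dots,l_{i_n}$, where $s_1=l_{i_1}$. Thus $z^{OC}(y^j)=1$, and for $r\in\mathcal D\cup\mathcal R$ the difference $G_r(y^j)-C_r(y^j)$ is the number of items of length $r$ in $a^j$. By linearity, $y:=\sum_j x_jy^j\in\mathbb K^{\mathcal M'}$ satisfies (2) and has objective value $\sum_j x_j$. $\square$

**Corollary 3.** *Under (i) and (ii), the standard model and the reduced one-cut model have the same optimal value, and so do their continuous relaxations.*

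**Remark 4.** The proof of Theorem 1 does not use the conditions $p\ge2q$ and $i\ge\rho(p-q)$, and the solution in Theorem 2 can be extended by zeros. Both theorems therefore also hold if either condition is dropped. Dropping both gives the unreduced model of [8].

**Example 5.** Let $E=(2,(4,2),8,(1,5))$. The values $y_{8,4}=7/4$ and $y_{4,2}=5/2$, with all others zero, are feasible for the relaxation of (2). The cut $(8,4)$ yields two pieces of length $4$ and width $7/4$. The cut $(4,2)$ takes one of them entirely and a strip of width $3/4$ from the other. Figure 1 shows the result.

```
7/4 +-----+-----+-----------+
    |     |     |     4     |   pattern (1,2), used 1 time
3/4 |  2  |  2  +-----+-----+
    |     |     |  2  |  2  |   pattern (0,4), used 3/4 times
  0 +-----+-----+-----+-----+
    0     2     4     6     8
```

Figure 1: The final sheet in Example 5.

## 4 A Comparison with Earlier Proofs

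**Adding sequences.** The proof of Theorem 8 in [8] writes $y$ as a weighted sum of *adding sequences*. These are chains of cuts that start from a length in $\mathcal L$ and each time divide the remainder $p-q$ of the previous cut. The chains are then grouped into equivalence classes, which are matched with patterns.

The existence of this representation is not proved there, and it can fail. A chain contains exactly one cut with $p\in\mathcal L$ and uses no cut twice, so every weighted sum of chains satisfies $y_{pq}\le z^{OC}(y)$. The solution in Example 5 violates this inequality. So does the integer solution $y_{8,4}=2$, $y_{4,2}=3$ for the demands $b=(1,6)$. Both solutions are optimal, since they leave no waste. Theorem 1 thus also closes a gap in the argument of the report [8].

**Trees.** Chains can be replaced by binary trees of cuts. As we recall it, this is the route of Delorme and Iori [1], who decompose a solution of the relaxation into weighted trees by an algorithm. A general framework for such trees is the hypergraph theory of Martin, Rardin and Campbell [7].

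A proof by successive extraction has to find a tree, determine its weight when a cut occurs in it repeatedly, maintain an invariant for the residual solution, and show termination. Integrality needs separate attention: in the integer solution above, the tree of the pattern $(0,4)^\top$ has largest admissible weight $3/2$. The proof of Theorem 1 has none of these steps. It visits each cut once and uses each constraint once.

The full texts of [1] and of the journal version [9] were not available to us. Our description of [1] is from memory, and the gap noted above concerns only the report [8].

**Duality.** A dual solution of the standard relaxation can be extended to one of the one-cut relaxation by the superadditive knapsack function of [5]. This bounds the optimal values of the relaxations, but it relies on the duality theorem, produces no patterns, and leaves the integer statement to a second proof.

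## 5 Conclusions

Under (i) and (ii), the reduced one-cut model and the standard model attain the same objective values, with integer and with continuous variables. In the harder direction, the one-cut constraints say that the material never runs out when the cuts are executed from long to short. Once amounts are measured as widths, this reading applies to fractional solutions as well.
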